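# Clipped Covariance Estimation with the Tail Energy Restored

Claude

*Autonomous unpublished manuscript*

## Abstract

Radial clipping stabilizes a covariance estimate by discarding tail energy. He and Yan (2026) estimate that energy in order to choose the clipping level. We ask what is gained by putting it back. For invertible linear images of $d$ i.i.d. coordinates with $p\in(2,4]$ bounded moments, we prove that the minimax relative operator-norm error, at fixed confidence and for $n\gtrsim d$, has order
$$
\sqrt{d/n}+(nd)^{-(1-2/p)}.
$$
Thus the cost of heavy tails falls as the dimension grows. The rate is attained in polynomial time, without distributional inputs, by clipping in whitened coordinates and then restoring the removed energy. The best rate for estimators that only clip or downweight observations is $\sqrt{d/n}+(\log(2d)/n)^{1-2/p}$. This slower rate is minimax among all estimators when the coordinates may have different laws. We also give a computable certificate for the shape of the distribution that requires no moments.

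## 1 Introduction

This paper is about the energy that clipping discards. We determine how much is gained by returning it to the estimate. We work in the independent-coordinate model that He and Yan (2026) use in their simulations, with the fourth moment allowed to be infinite. No improvement is claimed for arbitrary distributions.

Clipping a centered vector $X$ at radius $\tau$ removes a positive semidefinite part of its covariance $\Sigma$. The trace of this part is the tail energy $\mathbb E(\|X\|_2^2-\tau^2)_+$. The QTES rule of He and Yan estimates it by a quantile of block means and uses it as a penalty when selecting $\tau$. The selected matrix is returned with its bias uncorrected. In general this is natural, since a trace does not say which directions have lost mass.

The situation changes in whitened coordinates. Suppose that $X=AW$, where $W$ has i.i.d. symmetric coordinates of variance one, and put $Q=X^\top\Sigma^{-1}X$. Symmetry gives
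$$
\Sigma-\mathbb E\big[\min\{1,L/Q\}XX^\top\big]=\frac{\mathbb E(Q-L)_+}{d}\,\Sigma .
$$
Here the tail energy determines the entire bias. Moreover, each value of $Q$ pools $d$ draws from the coordinate law. Events too rare to appear in any given coordinate can therefore be seen in the pooled radii. The difficulty is to find the whitening from heavy-tailed data, with error $\sqrt{d/n}$.

**Related work and the gap below four moments.** Wei and Minsker (2017) analyze radial clipping under fourth moments, and Ostrovskii and Rudi (2019) alternate it with whitening. Oliveira and Rico (2022) and Abdalla and Zhivotovskiy (2024) attain Gaussian rates under $L_4$–$L_2$ equivalence. For $2<p<4$, Tikhomirov (2018) bounds the sample covariance error by $(d/n)^{1-2/p}\log^4(n/d)$ plus a largest-observation term. His result does not require independent coordinates.

Our shape estimator is the M-estimator of Maronna (1976) with the weights of Huber (1981). Several other ideas used here are also known:

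- symmetrization by differences (Dümbgen, 1998);
- proportionality of scatter functionals under sign and permutation symmetry (see Tyler et al., 2009);
- separate estimation of shape and scale (for example, Ollila et al., 2023);
- monotonicity of the fixed-point iteration (Kent and Tyler, 1991; Couillet et al., 2014).

The closest finite-sample results concern Tyler's estimator under elliptical laws (Franks and Moitra, 2020; Lau and Ramachandran, 2025), and Tyler's and Maronna's estimators under sub-Gaussian, log-concave, or convex-concentration assumptions (Romanov et al., 2023). They do not cover independent heavy-tailed coordinates. To our knowledge, the minimax rate in that model had not been determined.

**Contributions.**

- We reduce covariance estimation, up to an error of order $\sqrt{d/n}$, to the estimation of one variance from $nd$ scalars.
- We prove matching lower bounds and determine the worst-case loss from leaving the tail energy out.
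- We give a shape certificate in which every quantity is observable.

**Data model.** We observe $2n$ independent copies of $Z=\mu+A\xi\in\mathbb R^d$, where $n\ge2$. The vector $\mu$ and the invertible matrix $A$ are unknown. Fix $2<p\le4$ and $K\ge2$. In the class $\mathcal P_{\rm ind}$, the coordinates of $\xi$ are independent and satisfy
$$
\mathbb E\xi_j=0,\qquad \mathbb E\xi_j^2=1,\qquad \mathbb E|\xi_j|^p\le K^p .
$$
In the subclass $\mathcal P_{\rm iid}$ they share one unknown law, which need not be symmetric. The target is $\Sigma=AA^\top$. We use the differences
$$
X_i=(Z_{2i-1}-Z_{2i})/\sqrt2=AW_i,\qquad R_i=\|W_i\|_2^2,\qquad i=1,\dots,n.
$$
A generic copy is denoted by $(X,W,R)$. The coordinates $w_j$ of $W$ are independent and symmetric, with variance one and $\mathbb E|w_j|^p\le(\sqrt2K)^p$.

**Notation.** For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the Loewner order. For $\delta\in(0,1/10]$, set
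$$
\beta=1-\frac2p,\quad t=\log\frac1\delta,\quad \ell=\log(2d),\quad q=\ell+t,\quad \kappa=\frac q\ell,\quad r_n=\sqrt{\frac{d\kappa}{n}} .
$$
Note that $q\le d\kappa$. The factor $\kappa$ is bounded when $\delta$ is fixed or polynomially small in $d$. Constants $c,C,C_0,C_1$ depend only on $p$ and $K$ unless stated otherwise.

## 2 Method and Main Results

The estimator has a shape step and a scale step. Section 2.1 finds the shape by clipping, and Section 2.2 restores the scale. Section 2.3 combines them. Section 2.4 gives the lower bounds and the comparison with clipping alone. Proofs are in the appendices.

### 2.1 Whitened clipping

For $S\succ0$ and $L>0$, define
$$
Q_i(S)=X_i^\top S^{-1}X_i,\qquad 
T_L(S)=\frac1n\sum_{i=1}^n\min\Big\{1,\frac{L}{Q_i(S)}\Big\}X_iX_i^\top .
$$
Zero observations contribute zero. Thus $T_L(S)$ is the radially clipped covariance in the geometry of $S$. Put $\eta=n^{-1/2}$, and call $S$ *$L$-balanced* if
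$$
(1-\eta)S\preceq T_L(S)\preceq S .
$$
Balance is informative only if some observations lie well inside the clipping boundary. We measure this by the *margin*
$$
\hat\rho(L,S)=\frac1{nd}\sum_{i=1}^n\big(\min\{Q_i(S),\,L-Q_i(S)\}\big)_+ .
$$
The candidate levels form the grid $\mathcal G=\{2^jd:1\le j\le\lceil\log_2n\rceil\}$. Let $a(S)$ and $b(S)$ be the smallest and largest eigenvalues of $A^{-1}SA^{-\top}$. They coincide exactly when $S$ is proportional to $AA^\top$.

**Theorem 1 (Shape certificate).** *Assume only that the law of $W$ is invariant under sign changes and permutations of its coordinates. With probability at least $1-\delta$, every $L\in\mathcal G$ and every $L$-balanced $S$ satisfy*
$$
\Big(1-\frac{a(S)}{b(S)}\Big)\hat\rho(L,S)\le12\sqrt{\frac{L\log(4d|\mathcal G|/\delta)}{n}} .
$$

The theorem covers all i.i.d. coordinate laws and all elliptical laws. The matrix $S$ may depend on the same data, so no sample splitting is needed.

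### 2.2 Restoring the tail energy

If $T_L(S)=S$, then the average of $\min\{Q_i(S),L\}$ equals $d$. Hence
$$
\frac1{nd}\sum_iQ_i(S)=1+\frac1{nd}\sum_i(Q_i(S)-L)_+ .
$$
Multiplying $S$ by this number spreads the empirical tail energy evenly over the whitened directions.

For high confidence we replace the average by a block quantile. Fix $m=\min\{n,\lceil8\log(2/\delta)\rceil\}$ disjoint blocks of size $\lfloor n/m\rfloor$. Let $\operatorname{MoM}$ denote the $\lceil m/2\rceil$-th smallest block mean, and set
$$
\hat c(S)=\frac{\operatorname{MoM}(Q_1(S),\dots,Q_n(S))}{d},\qquad 
\hat v=\frac{\operatorname{MoM}(R_1,\dots,R_n)}{d}.
$$
The first quantity is observable. The second is the pooled variance estimate that one would compute from the hidden coordinates.

**Lemma 2 (Reduction to a scalar).** *For every $S\succ0$,*
$$
\frac{a(S)}{b(S)}\,\hat v\,\Sigma\preceq\hat c(S)\,S\preceq\frac{b(S)}{a(S)}\,\hat v\,\Sigma .
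$$
*For laws in $\mathcal P_{\rm iid}$ and $n\ge Ct$, we have $|\hat v-1|\le C(t/(nd))^\beta$ with probability at least $1-\delta/2$.*

### 2.3 Main result

**Algorithm 1 (Clip, whiten, restore).** The inputs are the sample and $\delta$.

1. Compute $S_0=n^{-1}\sum_iX_iX_i^\top$. If it is singular, return it.
2. For each $L\in\mathcal G$ in increasing order, start from $S_0$ and iterate $S_{k+1}=T_L(S_k)$ for at most $n^2$ steps.
3. Stop at the first pair $(L,S_k)$ for which $S_k$ is $L$-balanced and $\hat\rho(L,S_k)\ge1/4$. Return $\hat\Sigma=\hat c(S_k)S_k$.
4. If no pair qualifies, return $S_0$.

The algorithm uses polynomially many arithmetic operations. It does not use $p$, $K$, or any bound on $\Sigma$.

**Theorem 3 (Error after restoration).** *Suppose that the law belongs to $\mathcal P_{\rm iid}$ and $n\ge C_0d\kappa$. With probability at least $1-\delta$,*
$$
\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-\hat vI\|\le Cr_n,\qquad |\hat v-1|\le C\Big(\frac t{nd}\Big)^\beta\le\frac12 .
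$$
*On the same event,*
$$
\frac{\|\hat\Sigma-\Sigma\|}{\|\Sigma\|}\le\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|
\le C\left\{\sqrt{\frac{d\kappa}{n}}+\Big(\frac{\log(1/\delta)}{nd}\Big)^{1-2/p}\right\}.
$$

The heavy-tail term comes entirely from a scalar factor, so it does not affect eigenspaces.

**Corollary 4 (Eigenspaces).** *Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and let $P_k(\cdot)$ denote the projector onto the leading $k$ eigenvectors. On the event of Theorem 3, whenever $\lambda_k>\lambda_{k+1}$,*
$$
\|P_k(\hat\Sigma)-P_k(\Sigma)\|\le\frac{C\lambda_1}{\lambda_k-\lambda_{k+1}}\,r_n .
$$

### 2.4 Relation to optimal rates

In this subsection, the *error* of a matrix $M$ is $\|M-\Sigma\|/\|\Sigma\|$. Call $M$ *downweighted* if it is dominated in the Loewner order by $S_0$, or by the average of $Z_iZ_i^\top$ over some subsample. This includes radial clipping at any level and in any norm. In particular, it includes every candidate of the centered QTES procedure.

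**Theorem 5 (Lower bounds).** *Let $n\ge d\kappa$.*

1. *For every estimator, there is a law in $\mathcal P_{\rm iid}$ under which its error is at least $c\{\sqrt{d/n}+(t/(nd))^\beta\}$ with probability greater than $\delta$.*
2. *There is a centered law in $\mathcal P_{\rm iid}$ under which, with probability greater than $\delta$, all downweighted matrices have error at least $c(q/n)^\beta$.*
3. *For every estimator, there is a law in $\mathcal P_{\rm ind}$ under which its error is at least $c(q/n)^\beta$ with probability greater than $\delta$.*

Part 2 applies even to a clipping level chosen in hindsight. The next result shows that parts 2 and 3 are sharp.

**Proposition 6 (Clipping without restoration).** *Suppose that the law belongs to $\mathcal P_{\rm ind}$ and $n\ge C_0d\kappa$. Put $L=\max\{2d,(n/q)^{2/p}\}$. Each statement below holds with probability at least $1-\delta$.*

1. *For fixed $B\ge\|\Sigma\|$, Euclidean clipping at $\tau^2=BL$ gives $\|T_{BL}(I)-\Sigma\|\le CB\{r_n+(q/n)^\beta\}$.*
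2. *The iterates of $T_{2L}$ started at $S_0$ converge to a downweighted matrix with error at most $C\{r_n+(q/n)^\beta\}$.*

For bounded $\kappa$ and $n\ge C_0d\kappa$, the upper and lower bounds match up to constants.

| Coordinates | Estimators allowed | Minimax error at confidence $1-\delta$ |
|---|---|---|
| i.i.d. | all | $\sqrt{d/n}+\big(\log(1/\delta)/(nd)\big)^{1-2/p}$ |
| i.i.d. | downweighted | $\sqrt{d/n}+\big(\log(2d/\delta)/n\big)^{1-2/p}$ |
| independent | all | $\sqrt{d/n}+\big(\log(2d/\delta)/n\big)^{1-2/p}$ |

At $p=4$, all three rows have order $\sqrt{d/n}$. For $p<4$ and fixed $\delta$, this Gaussian rate is attainable over $\mathcal P_{\rm iid}$ exactly when $n\lesssim d^{(3p-4)/(4-p)}$.

For example, take $p=3$ and $n=d^5$. The term $(d/n)^\beta$ in Tikhomirov's bound is $d^{-4/3}$. The best clipping level gives $d^{-5/3}\ell^{1/3}$. Restoration gives the Gaussian rate $d^{-2}$.

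## 3 Discussion and conclusion

The value of the tail energy depends on whether the coordinates share a law. If they do, restoring it reduces the heavy-tail term by a factor of order $(d\log(2d))^{1-2/p}$ at fixed confidence. If they need not, clipping is already minimax.

The minimax error is also not monotone in the dimension. With three moments it falls from $n^{-1/3}$ at $d=1$ to $n^{-2/5}$ at $d\asymp n^{1/5}$, and only then rises.

Three limitations remain. The results require $n\gtrsim d$ and are not effective-rank bounds. We do not know whether the factor $\sqrt\kappa$ is needed when $\delta$ is superpolynomially small in $d$. Finally, the constants are not optimized, and we have not evaluated the estimator numerically.

## A Proofs of the Shape and Scale Ingredients

We use two standard inequalities throughout. The first is due to von Bahr and Esseen (1965). Independent centered variables satisfy
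$$
\mathbb E\Big|\sum_i\zeta_i\Big|^{p/2}\le2\sum_i\mathbb E|\zeta_i|^{p/2}. \tag{1}
$$
The second is the matrix Bennett inequality before its parameter is optimized (Tropp, 2012, Theorem 3.6 and Lemma 6.7, applied to both signs). Let $M_i$ be i.i.d. $d\times d$ matrices with $0\preceq M_i\preceq LI$ and $\|\mathbb EM_i^2\|\le V$. For each $u>0$, with probability at least $1-\delta$,
$$
\Big\|\frac1n\sum_iM_i-\mathbb EM_1\Big\|
\le\frac{Lq}{nu}+\frac{e^u-1-u}{u}\,\frac VL
\le\frac{Lq}{nu}+\frac{ue^uV}{2L}. \tag{2}
$$

Under $X_i\mapsto A^{-1}X_i$ and $S\mapsto A^{-1}SA^{-\top}$, the quantities $Q_i$, balance, and the margin are unchanged. We may therefore take $A=I$ in this appendix and in the proof of Theorem 3.

### A.1 Comparison with scalar matrices

Let $U_i=W_i/\|W_i\|_2$, with $U_i=0$ if $W_i=0$. Define
$$
G_L(s)=\frac{T_L(sI)}s=\frac1n\sum_i\min\{R_i/s,L\}\,U_iU_i^\top\quad(s>0),\qquad 
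G_L(0)=\frac Ln\sum_iU_iU_i^\top .
$$
In the Loewner order, $T_L(S)$ is nondecreasing in $S$ and $G_L(s)$ is nonincreasing in $s$. Also $T_L(S)\preceq S_0$. These observations give two deterministic facts.

**(F1)** *If $S\succ0$ has extreme eigenvalues $a\le b$ and $(1-h)S\preceq T_L(S)\preceq S$, then $\lambda_{\min}(G_L(a))\le1$ and $\lambda_{\max}(G_L(b))\ge1-h$.*

Indeed, $aG_L(a)\preceq T_L(S)\preceq bG_L(b)$. Evaluate the quadratic forms at the two extreme eigenvectors of $S$.

**(F2)** *If $G_L(s)\succeq I$ for some $s>0$, then the iterates satisfy $sI\preceq S_{k+1}\preceq S_k$ for all $k\ge0$.*

This follows by induction from $S_0\succeq T_L(sI)\succeq sI$ and $S_1\preceq S_0$.

Under sign and permutation invariance, $\mathbb EG_L(s)=\phi_L(s)I$ for a scalar function $\phi_L$. This function is nonincreasing. By dominated convergence, it is continuous on $[0,\infty)$ and tends to zero at infinity. For $\eta\le\varepsilon<1/2$, define the deterministic points
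$$
s_-=\min\{s\ge0:\phi_L(s)\le1+2\varepsilon\},\qquad 
s_+=\min\{s\ge0:\phi_L(s)\le1-2\varepsilon\}.
$$
Concentration at these two points controls every balanced matrix.

**Lemma 7 (Two-point comparison).** *Suppose that $\|G_L(s)-\phi_L(s)I\|<\varepsilon$ for $s\in\{s_-,s_+\}$. Then every $L$-balanced $S$ satisfies*
$$
\big(1-a(S)/b(S)\big)\,\hat\rho(L,S)\le6\varepsilon .
$$

*Proof.* Drop the subscript $L$, and write $a=a(S)$ and $b=b(S)$. Since $G(s_+)\prec(1-\eta)I$, fact (F1) forces $b<s_+$. Thus $s_+>0$ and $\phi(s_+)=1-2\varepsilon$, so
$$
G(b)\succeq G(s_+)\succeq(1-3\varepsilon)I .
$$
If $s_->0$, then $\phi(s_-)=1+2\varepsilon$ and $G(s_-)\succ I$, so (F1) forces $a>s_-$. This also holds if $s_-=0$. Hence
$$
G(a)\preceq G(s_-)\preceq(1+3\varepsilon)I .
$$
Subtracting and taking traces gives
$$
\frac1{nd}\sum_i\big[\min\{R_i/a,L\}-\min\{R_i/b,L\}\big]\le6\varepsilon .
$$
Every bracket is nonnegative, and $R_i/b\le Q_i\le R_i/a$. When $Q_i<L$, the bracket equals
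$$
\min\{(1-a/b)R_i/a,\ L-R_i/b\}\ge(1-a/b)\min\{Q_i,L-Q_i\}.
$$
Summing over these indices proves the lemma. ∎

### A.2 Proof of Theorem 1

Fix $L\in\mathcal G$. Put $z=\sqrt{L\log(4d|\mathcal G|/\delta)/n}$ and $\varepsilon=2z\ge\eta$. A balanced matrix has $\hat\rho\le\operatorname{tr}(S^{-1}T_L(S))/d\le1$, so we may assume $z<1/12$.

The summands of $G_L(s_\pm)$ lie between $0$ and $LI$. Their second moments are at most $L\phi_L(s_\pm)I\preceq(4L/3)I$. Apply (2) with $u=z$ and failure probability $\delta/(2|\mathcal G|)$. The deviation is at most $z+\frac23ze^z<\varepsilon$. A union bound over both points and all levels, followed by Lemma 7, completes the proof. ∎

### A.3 Proof of Lemma 2

Write $a=a(S)$ and $b=b(S)$. The map $\operatorname{MoM}$ is monotone and positively homogeneous. Thus $R_i/b\le Q_i\le R_i/a$ implies $\hat v/b\le\hat c(S)\le\hat v/a$. Together with $aI\preceq S\preceq bI$, this proves the first claim.

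The second claim is the median-of-means argument of Bubeck et al. (2013). A block mean of $R_i/d$ averages $N=d\lfloor n/m\rfloor\ge nd/(2m)$ independent copies of $w_1^2$. By (1) and Markov's inequality, it lies within $CN^{-\beta}$ of one with probability at least $3/4$. By Hoeffding's inequality, more than half of the blocks do so with probability at least $1-e^{-m/8}\ge1-\delta/2$. Finally, $m\le Ct$. ∎

## B An Auxiliary Concentration Result

This appendix supplies the estimate that removes the logarithm from Theorem 1 when $p>2$.

We first record a consequence of (2). Suppose that $r_n\le1$, $0\preceq M_i\preceq\Lambda dI$, and $\|\mathbb EM_i^2\|\le\Lambda d^{1-2\alpha}$ for some $\alpha>0$. Choose $u=\alpha\ell r_n$, so that $e^u\le(2d)^\alpha$. With probability at least $1-\delta$,
$$
\Big\|\frac1n\sum_iM_i-\mathbb EM_1\Big\|\le\frac{\Lambda}{\alpha}r_n+\frac{\alpha\ell}{2}(2d)^\alpha d^{-2\alpha}r_n\le C_{\alpha,\Lambda}\,r_n. \tag{3}
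$$

We also use Cai, Han and Zhang (2022, Theorem 2.1). Let $\Gamma$ be a $d\times n$ matrix with independent centered Gaussian entries. Let $\sigma_C^2$, $\sigma_R^2$, and $\sigma_*^2$ be the largest column sum, row sum, and entry of its array of variances. Then, for a universal $C$,
$$
\mathbb E\|\Gamma\Gamma^\top-\mathbb E\Gamma\Gamma^\top\|\le C\big(\sigma_C\sigma_R+\sigma_C^2+\sigma_R\sigma_*\sqrt\ell+\sigma_*^2\ell\big). \tag{4}
$$

**Lemma 8.** *Let $x_1,\dots,x_n$ be independent copies of a vector $x$ whose law is invariant under coordinate sign changes. Suppose that $\|x\|_2^2\le\Lambda d$, $\max_j\mathbb E|x(j)|^p\le\Lambda$, and $r_n\le1$. With probability at least $1-3\delta$,*
$$
\Big\|\frac1n\sum_ix_ix_i^\top-\mathbb Exx^\top\Big\|\le C_{p,\Lambda}\,r_n .
$$

*Proof.* Constants in this proof depend on $p$ and $\Lambda$. Let $E=\{\|x\|_\infty^2>d/\ell\}$. Write $xx^\top=M+yy^\top$, where $M=xx^\top\mathbf 1_E$ and $y=x\mathbf 1_{E^c}$.

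*Observations with a large coordinate.* We have
$$
\mathbb P(E)\le\Lambda d(\ell/d)^{p/2}\le Cd^{-(p-2)/4}.
$$
Sign invariance makes $\mathbb EM^2$ diagonal. By Hölder's inequality, its entries are at most $\Lambda d\cdot\Lambda^{2/p}\,\mathbb P(E)^\beta$. Hence (3) applies with $\alpha=\beta(p-2)/8$, after enlarging $\Lambda$.

*The remaining diagonal.* Let $Y$ have columns $y_1,\dots,y_n$, and let $D$ be the diagonal part of $YY^\top$. Apply (2) to the matrices $\operatorname{diag}(y_i(j)^2)_{j\le d}$, with $L=d/\ell$, $V=Cd/\ell$, and $u=r_n$. With probability at least $1-\delta$,
$$
\|D/n-\mathbb Eyy^\top\|\le Cr_n,\qquad\text{and hence}\qquad\|D\|\le Cn. \tag{5}
$$

*The remaining off-diagonal.* Condition on absolute values $|y_i(j)|$ for which (5) holds. The signs may be realized as the signs of independent standard Gaussians $g_{ij}$. Put $\Gamma_{ji}=|y_i(j)|g_{ij}$ and $F=\|\Gamma\Gamma^\top-D\|$. Averaging $\Gamma\Gamma^\top-D$ over the magnitudes $|g_{ij}|$ gives $\frac2\pi(YY^\top-D)$. By Jensen's inequality,
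$$
\big(\mathbb E\|YY^\top-D\|^q\big)^{1/q}\le\frac\pi2(\mathbb EF^q)^{1/q}.
$$
Here $\sigma_C^2\le\Lambda d$, $\sigma_R^2=\|D\|\le Cn$, and $\sigma_*^2\le d/\ell$. Since $d\le n$, inequality (4) gives $\mathbb EF\le C\sqrt{nd}$.

Let $H=(\|D\|+F)^{1/2}$, so that $H\ge\|\Gamma\|$. For two arrays $g$ and $g'$,
$$
|H^2-H'^2|\le(\|\Gamma\|+\|\Gamma'\|)\|\Gamma-\Gamma'\|\le(H+H')\,\sigma_*\|g-g'\|_2 .
$$
Thus $H$ is $\sigma_*$-Lipschitz. Its mean is at most $h=(\|D\|+\mathbb EF)^{1/2}\le C\sqrt n$. By Gaussian concentration, $N=(H-h)_+$ satisfies $(\mathbb EN^{2q})^{1/(2q)}\le C\sigma_*\sqrt q\le C\sqrt{d\kappa}$. Since $F\le\mathbb EF+2hN+N^2$,
$$
(\mathbb EF^q)^{1/q}\le C\big(\sqrt{nd}+\sqrt{nd\kappa}+d\kappa\big)\le Cnr_n .
$$
Markov's inequality now gives $\|YY^\top-D\|\le Cnr_n$ outside an event of conditional probability at most $e^{-q}\le\delta$. Adding the three parts proves the lemma. ∎

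## C Proofs of the Rate Results

Dividing $\delta$ by a constant changes $t$, $q$, and $r_n$ by bounded factors. We use this when taking union bounds, and we enlarge $C_0$ as needed.

### C.1 Proof of Theorem 3 and Corollary 4

**Step 1: the good event.** Put $J=R/d$ and $J_i=R_i/d$. Then $\mathbb EJ=1$, and $\mathbb EJ^{p/2}\le\mathbb E|w_1|^p$ by Jensen's inequality. Hence there is a power of two $\nu=\nu(p,K)\ge2$ with
$$
\mathbb E[J\mathbf 1\{J\le\nu/4\}]\ge3/4 .
$$
Let $L_*=\nu d$. This level belongs to $\mathcal G$ once $C_0\ge\nu$.

Choose a constant $h=h(p,K)$ with $\mathbb E\min\{w_1^2,h\}\ge3/4$. Hoeffding's inequality gives $\mathbb P(R<d/2)\le e^{-d/(8h^2)}$. Therefore
$$
\mathbb E|U_1(j)|^p\le(d/2)^{-p/2}\,\mathbb E|w_j|^p+e^{-d/(8h^2)}\le Cd^{-p/2}.
$$
For $L\le L_*$ and $s\ge0$, the summands of $G_L(s)$ have the form $x_ix_i^\top$, with $x_i$ sign-invariant and $|x_i(j)|\le\sqrt{\nu d}\,|U_i(j)|$. Lemma 8 thus applies with a constant independent of $L$ and $s$. There is consequently $C_1\ge1$ such that, for each fixed $L\le L_*$ and $s\ge0$,
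$$
\mathbb P\big(\|G_L(s)-\phi_L(s)I\|\ge\varepsilon\big)\le\frac{\delta}{8\nu},\qquad\varepsilon:=C_1r_n .
$$
For large $C_0$ we have $\eta\le\varepsilon\le1/48$.

Require the deviation to be less than $\varepsilon$ at $s_\pm$ for every grid level $L\le L_*$, and at $s\in\{1/2,2\}$ for $L=L_*$. These are at most $2\nu$ conditions. Require also that
$$
\operatorname{tr}S_0\le\frac{8d}\delta,\qquad\frac1n\sum_iJ_i\mathbf 1\{J_i\le\nu/4\}\ge\frac12. \tag{6}
$$
By Markov's and Hoeffding's inequalities, the conditions in (6) fail with probabilities at most $\delta/8$ and $e^{-2n/\nu^2}\le\delta/8$. Finally, require the event of Lemma 2. All requirements hold together with probability at least $1-\delta$.

**Step 2: the algorithm stops by level $L_*$.** We have $\phi_{L_*}(s)=\mathbb E\min\{J/s,\nu\}$. Hence $\phi_{L_*}(1/2)\ge3/2$ and $\phi_{L_*}(2)\le1/2$, which gives
$$
G_{L_*}(1/2)\succeq I,\qquad G_{L_*}(2)\prec(1-\eta)I .
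$$
By (F2), the iterates at level $L_*$ decrease and remain above $I/2$.

If $S_k$ is not balanced, then $S_k^{-1/2}S_{k+1}S_k^{-1/2}\preceq I$ has an eigenvalue below $1-\eta$. Thus $\det S_{k+1}\le e^{-\eta}\det S_k$. If $S_0,\dots,S_{k-1}$ are all unbalanced, (6) yields
$$
2^{-d}\le\det S_k\le e^{-k\eta}(8/\delta)^d .
$$
It follows that
$$
k\le\sqrt n\,d\log(16/\delta)\le2\sqrt n\,dq=2n^{3/2}\ell r_n^2<n^2,
$$
where we used $\ell\le\sqrt{2n}$ and $r_n\le1/48$. A balanced iterate $S$ therefore appears within the allowed number of steps.

By (F1), this iterate satisfies $S\preceq2I$. Hence $R_i/2\le Q_i(S)\le2R_i$. If $J_i\le\nu/4$, then $Q_i(S)\le L_*/2$, and the $i$-th summand of the margin is at least $R_i/2$. The second condition in (6) gives $\hat\rho(L_*,S)\ge1/4$.

**Step 3: the selected matrix.** By Step 2, the selected pair $(L,S)$ has $L\le L_*$ and margin at least $1/4$. Lemma 7 gives $1-a(S)/b(S)\le24\varepsilon\le1/2$. Hence $b(S)/a(S)-1\le48\varepsilon$. Lemma 2 now gives
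$$
\|\hat\Sigma-\hat vI\|\le48\varepsilon\hat v,\qquad|\hat v-1|\le C(t/(nd))^\beta .
$$
The last quantity is at most $1/2$ for large $C_0$. This proves Theorem 3.

Returning to general $A$, we have $\|\hat\Sigma/\hat v-\Sigma\|\le C\lambda_1r_n$. The Davis–Kahan bound
$$
\|P_k(M)-P_k(\Sigma)\|\le\frac{2\|M-\Sigma\|}{\lambda_k-\lambda_{k+1}},
$$
applied to $M=\hat\Sigma/\hat v$, proves Corollary 4. ∎

### C.2 Proof of Theorem 5

All covariances in this proof have norm between one and two. If two of them differ by at least $g$ in norm, no matrix has error below $g/4$ for both. In each testing argument, $P_0$ is a reference law for the $2n$ observations. The event $F$ is that the estimator has error at least $g/4$ with respect to the covariance of $P_0$.

Suppose that, under each alternative, the estimator has error below $g/4$ with probability at least $1-\delta$. Then each alternative gives $F$ probability at least $1-\delta$. It suffices to deduce that $P_0(F)>\delta$.

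**The Gaussian term.** We use the standard spiked mixture (see Berthet and Rigollet, 2013). Let $P_0$ correspond to $N(0,I)$. The alternatives are $N(0,I+gvv^\top)$, where $g=\sqrt{d/(8n)}$ and $v\in\{\pm d^{-1/2}\}^d$. With $v,v'$ independent and uniform, the likelihood ratio of the uniform mixture has second moment
$$
\mathbb E\big(1-g^2\langle v,v'\rangle^2\big)^{-n}\le\mathbb E\exp\big(d\langle v,v'\rangle^2/4\big)\le\sqrt2 .
$$
The last step holds because $\sqrt d\langle v,v'\rangle$ is a normalized Rademacher sum. By Cauchy–Schwarz, $P_0(F)\ge(1-\delta)^2/\sqrt2>\delta$.

**A rare-value law.** The remaining bounds adapt the scalar construction of Devroye et al. (2016). For $0<\theta\le1/4$, let $\zeta$ be symmetric, with $|\zeta|=\theta^{-1/p}$ with probability $\theta$ and $|\zeta|=1$ otherwise. Then
$$
\mathbb E|\zeta|^p\le2,\qquad\sigma^2:=\mathbb E\zeta^2=1-\theta+\theta^\beta\in[1+g,\,2],\qquad g:=\theta^\beta/2 .
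$$
Under $P_0$, let all coordinates of all observations be independent copies of $\zeta$. This is a model in $\mathcal P_{\rm iid}$ with $A=\sigma I$.

Let $E_j$ be the event that coordinate $j$ has modulus one in all $2n$ observations. These events are independent, each with probability $\omega=(1-\theta)^{2n}\ge e^{-4n\theta}$. Conditioning on $E_j$ makes coordinate $j$ Rademacher and leaves the others unchanged.

**Part 1.** Take $\theta=t/(8nd)$. The alternative $P_0(\,\cdot\mid\bigcap_jE_j)$ is a model in $\mathcal P_{\rm iid}$ with covariance $I$. Therefore
$$
P_0(F)\ge\omega^d(1-\delta)\ge\sqrt\delta\,(1-\delta)>\delta .
$$
Taking the larger of this lower bound and the Gaussian one proves part 1.

**Part 2.** Take $\theta=q/(16n)$ and put $h=(\delta/2)^{1/4}$. Then $d\omega\ge de^{-q/4}\ge h$. Also $h/4>\delta$, because $\delta\le1/10$.

Given $E_j$, the variables $X_i(j)^2$ are independent and uniform on $\{0,2\}$. Thus $E_j\cap\{(S_0)_{jj}\le1\}$ has probability at least $\omega/2$. By independence, one of these $d$ events occurs with probability at least
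$$
1-e^{-d\omega/2}\ge1-e^{-h/2}\ge h/4>\delta .
$$
For such an index $j$, every downweighted matrix $M$ has $M_{jj}\le1$, whereas $\Sigma_{jj}\ge1+g$. Its error is therefore at least $g/2$.

**Part 3.** Keep $\theta$ and $h$ from part 2. Each alternative $P_0(\,\cdot\mid E_j)$ is a model in $\mathcal P_{\rm ind}$ whose covariance differs from $\sigma^2I$ by at least $g$. For $N=\sum_j\mathbf 1_{E_j}$,
$$
\mathbb E_0[N\mathbf 1_F]\ge(1-\delta)d\omega,\qquad\mathbb E_0N^2\le d\omega+(d\omega)^2 .
$$
Cauchy–Schwarz gives
$$
P_0(F)\ge(1-\delta)^2\frac{d\omega}{1+d\omega}\ge0.81\cdot\frac h2>\delta .
$$
This completes the proof. ∎

### C.3 Proof of Proposition 6

We first show that, for every $j$,
$$
\mathbb E\big[w_j^2\min\{R,L\}\mathbf 1\{R>2d\}\big]\le CL^{2-p/2}. \tag{7}
$$
Where $w_j^2\ge R/4$, we have $\min\{R,L\}\le(4w_j^2)^{p/2-1}L^{2-p/2}$. This part of the expectation is at most $CL^{2-p/2}$.

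On the rest of $\{R>2d\}$, the variable $\Delta=\sum_{k\ne j}(w_k^2-1)$ satisfies $\Delta>3R/4-d>R/4>d/2$. Since $\Delta$ is independent of $w_j$, inequality (1) bounds this part by
$$
4\,\mathbb E[\Delta\mathbf 1\{\Delta>d/2\}]\le4(d/2)^{1-p/2}\,\mathbb E|\Delta|^{p/2}\le Cd^{2-p/2}\le CL^{2-p/2}.
$$
This proves (7).

**Part 1.** Rescale so that $B=1$ and $\|A\|\le1$. Let $\tilde X$ be $X$ clipped at radius $\sqrt L$. Clipping can occur only when $R>L$. By sign invariance and (7),
$$
\|\Sigma-\mathbb E\tilde X\tilde X^\top\|\le\max_j\mathbb E[w_j^2\mathbf 1\{R>L\}]\le CL^{1-p/2}\le C(q/n)^\beta .
$$
For the fluctuation, write
$$
\tilde X\tilde X^\top=Ayy^\top A^\top+M,\qquad y=W\mathbf 1\{R\le2d\},\qquad M=\tilde X\tilde X^\top\mathbf 1\{R>2d\}.
$$
By Lemma 8, the first term contributes at most $Cr_n$. The second satisfies $0\preceq M\preceq LI$ and
$$
M^2\preceq\min\{R,L\}\mathbf 1\{R>2d\}\,AWW^\top A^\top .
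$$
Hence $\|\mathbb EM^2\|\le CL^{2-p/2}$, again by sign invariance and (7). If $L=2d$, then (3) with $\alpha=(p-2)/4$ bounds its contribution by $Cr_n$. If $L=(n/q)^{2/p}$, then (2) with $u=1$ bounds it by $C(q/n)^\beta$.

**Part 2.** By equivariance we may take $A=I$. For $s\in[1/2,2]$, we have $T_{2L}(sI)=T_{2sL}(I)$, so part 1 applies with $B=2s$. Put $\varepsilon=C\{r_n+(q/n)^\beta\}$ with $C$ large, and then choose $C_0$ so that $\varepsilon\le1/2$. With probability at least $1-\delta$,
$$
\|T_{2L}(sI)-I\|\le\varepsilon\qquad\text{for }s\in\{1-\varepsilon,\ 1+2\varepsilon\}.
$$
Thus $G_{2L}(1-\varepsilon)\succeq I$ and $G_{2L}(1+2\varepsilon)\prec I$.

By (F2), the iterates decrease to a limit $S_\infty$ with $(1-\varepsilon)I\preceq S_\infty\preceq S_0$. By continuity, $S_\infty$ is a fixed point of $T_{2L}$. Fact (F1) with $h=0$ then gives $S_\infty\preceq(1+2\varepsilon)I$. Its error is therefore at most $2\varepsilon$. ∎
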